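# The Exact Limitation Imposed by Universal Coding on Convergence Rates of Parameter Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Merhav showed that a universal code with small expected redundancy limits the convergence rate of every parameter estimator, outside an exception set of vanishing volume. We determine this limitation exactly for stationary mixing sources whose total redundancy is at most $\beta\ln n+c+o(1)$. The set of parameters in $\mathbb R^k$ at which an estimator attains accuracy $\delta_n$ with probability $p$ has volume at most a constant times $\delta_n^k(n\ln\ln n)^\beta$, and the best constant is found for every $k$, $\beta$, $c$, and $p$. No smoothness or likelihood ratio condition is needed. The bound is attained by finite-alphabet sources, and the mixing condition cannot be relaxed. For a parameter space of finite volume, the iterated logarithm affects the convergence rate only on a set of sample sizes of logarithmic density zero.**

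***Index Terms*—Parameter estimation, universal coding, strong converse, superefficiency, mixing.**

## I. Introduction

Results stating that an estimator cannot be too accurate at too many parameter values may be grouped according to what they assume about the model. The *classical* results, starting with Le Cam [1] (see Vovk [2] for a survey and refinements), show that points of superefficiency form a negligible set. They give exact constants, but they require regularity conditions such as local asymptotic normality.

A second group assumes control of the *tails of likelihood ratios*, through Rényi divergences, maximal leakage, or the Neyman–Pearson function. It includes the bounds of Venkataramanan and Johnson [3], Esposito *et al.* [4], and Esposito [5]. These can yield a strong converse, namely, an error probability that tends to one. The quantities they require, however, are not supplied by an expected code length. Liu *et al.* [6] obtain a strong form of Fano's inequality under bounded likelihood ratios, with a remainder of order $\sqrt n$. This is too large for problems in which the information grows like $\ln n$.

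The third group assumes only a bound on the *expected redundancy* of a universal code, or on a mutual information. The connection between redundancy and estimation was exhibited by Rissanen [7], and was developed by Merhav and Feder [8] and by Barron and Hengartner [9]. Our starting point is Merhav's theorem [10, Theorem 1]. Suppose that a finite-alphabet class with a $k$-dimensional parameter has total redundancy at most $r_n$, and that $\ln\lambda_n\ge\zeta r_n/k$ for some $\zeta>1$. The theorem states that, outside a set of vanishing volume, the estimation error exceeds $C/\lambda_n$ with probability at least of order $r_n/n$. The continuum versions of Fano's inequality, due to Duchi and Wainwright [11], Chen *et al.* [12], and Xu and Raginsky [13], raise this probability to nearly $1-1/\zeta$. Thus, when $r_n=(k/2)\ln n+c$, one loses a power of $n$ in the rate and still has no strong converse. Theorem 2 of [10] avoids both losses, but it uses the maximum likelihood (Shtarkov) sum, and so belongs to the second group. The leading constant is left open in [10].

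What, then, is the exact limitation implied by the expected redundancy? For sources with arbitrary memory, we show by an example that the value $1-1/\zeta$ cannot be improved. For stationary sources that satisfy a weak mixing condition, in particular for memoryless sources on any alphabet, much more is true. When $r_n=(k/2)\ln n+c$, the error probability tends to one outside a set of vanishing volume as soon as
$$\lambda_n/\sqrt{n\ln\ln n}\to\infty ,$$
and no weaker condition suffices. Moreover, we find the largest possible volume of the exception set, including its leading constant.

The iterated logarithm has a simple explanation. If an estimator succeeds with probability $p$, then its applications to $m$ separated blocks all fail with probability about $(1-p)^m$. Such a failure costs $O(\ln n)$ nats, so its expected cost becomes negligible when $m$ reaches the order of $\ln\ln n$. What can be learned with probability $p$ from $n$ letters must therefore be paid for in full by the code at block length $mn$.

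Repeating a procedure to amplify its success probability is a standard device. So are list versions of Fano's inequality, and the change of measure in Lemma 1 below, which is related to the arguments of [7], [8], and [10]. The additional work here consists of avoiding any loss from the size of the list, and of constructing sources that match the resulting bound.

## II. Results

Let $\{P_\theta,\ \theta\in\Theta\}$ be a class of sources, where $\Theta\subseteq\mathbb R^k$ is a Borel set and the probability of each event is a Borel function of $\theta$. The alphabet may be any measurable space. Write $P_\theta^n$ for the law of $x^n=(x_1,\dots,x_n)$, and $E_\theta$ for expectation. A code is identified with a measure $Q_n$ of mass at most one. On a finite alphabet its lengths are $-\ln Q_n(x^n)$. We say that the class has *redundancy $r_n$* if there are codes such that
$$D(P_\theta^n\|Q_n)\le r_n\quad\text{for all }\theta\in\Theta\text{ and all large }n. \tag{1}$$
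This is the hypothesis of [10, Theorem 1], where $r_n$ is written $k\mu_n$.

The strong mixing coefficient of the class is
$$\alpha(g)\triangleq\sup|P_\theta(E\cap F)-P_\theta(E)P_\theta(F)|. \tag{2}$$
Here the supremum is over $\theta$, over $s\ge1$, over events $E$ determined by $x^s$, and over events $F$ determined by $\{x_t,\ t>s+g\}$. For memoryless sources, $\alpha\equiv0$.

An estimator $\hat\theta_n$ is a measurable function of $x^n$ with values in $\mathbb R^k$. Its exception set is
$$A_n(\delta,p)\triangleq\{\theta\in\Theta:\ P_\theta(\|\hat\theta_n-\theta\|\le\delta)\ge p\}. \tag{3}$$

Let $B(z,\delta)$ be the closed Euclidean ball, and let $V_k$ be the volume of the unit ball. The geometry of the problem enters through the nondecreasing function
$$G(x)\triangleq V_k^{-1}\sup_\nu\operatorname{Vol}\{z:\ \nu(B(z,1))\ge1\}, \tag{4}$$
where $\nu$ ranges over Borel measures on $\mathbb R^k$ of mass at most $x$. For $\beta>0$ and $0<p<1$, define
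$$K(p)\triangleq\int_0^\infty G\!\left(\frac{1-\exp(-u^{-1/\beta})}{p}\right)du. \tag{5}$$

*Theorem 1:* Consider a class of stationary sources with redundancy $\beta\ln n+c+o(1)$ and with $\alpha(g)=o(1/\ln g)$. For every estimator, every positive sequence $\{\delta_n\}$, and every $0<p<1$,
$$\limsup_{n\to\infty}\frac{\operatorname{Vol}A_n(\delta_n,p)}{V_k\,\delta_n^k\,(n\ln\ln n)^\beta}\le e^cK(p). \tag{6}$$

Proofs of the results of this section are deferred to the Appendix.

The set $\Theta$ need not be bounded. The constant satisfies
$$K_0(p)\le K(p)\le2K_0(p),\qquad K_0(p)\triangleq\sum_{1\le j<1/p}\Big[\ln\frac1{1-jp}\Big]^{-\beta}, \tag{7}$$
and $K(p)=K_0(p)$ whenever $k=1$ or $p\ge1/2$. In particular, in every dimension,
$$K(p)=\Big[\ln\frac1{1-p}\Big]^{-\beta},\qquad p\ge\tfrac12 .$$
As $p\to0$, (7) shows that $K(p)$ has order $1/p$ for $\beta<1$, order $p^{-1}\ln(1/p)$ for $\beta=1$, and order $p^{-\beta}$ for $\beta>1$.

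The next theorem shows that (6) is exact, already in the finite-alphabet setting of [10].

*Theorem 2:* Let $k$, $\beta>0$, $c$, $0<p<1$, a positive sequence $\{\delta_n\}$, and an infinite set $\mathcal N$ of sample sizes be given.

a) There are an estimator and a class of stationary finite-alphabet sources, with redundancy $\beta\ln n+c+o(1)$ and exponentially decaying $\alpha(g)$, such that the ratio in (6) tends to $e^cK(p)$ along a sequence in $\mathcal N$. One may take $\Theta=\mathbb R^k$. If $\delta_n^k(n\ln\ln n)^\beta\to0$, one may also take $\Theta=[0,1]^k$.

b) Inequality (6) can fail if the condition $\alpha(g)=o(1/\ln g)$ is replaced by $\alpha(g)=O(1/\ln g)$.

Taking $\delta_n=C/\lambda_n$ and $p=1-\epsilon$ in the two theorems gives the sharp form of Merhav's theorem for these classes.

*Corollary 1:* Fix $k$, $\beta$, $c$, $C>0$, and $0<\epsilon<1$. The following properties of a positive sequence $\{\lambda_n\}$ are equivalent.

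i) For every class as in Theorem 1 and every estimator,
$$P_\theta\{\lambda_n\|\hat\theta_n-\theta\|>C\}>\epsilon$$
for all $\theta$ outside a set whose volume tends to zero.

ii) $\lambda_n/(n\ln\ln n)^{\beta/k}\to\infty$.

Although the iterated logarithm cannot be removed, on a fixed set of finite volume it can be exploited only rarely.

*Theorem 3:* Consider a class of stationary sources with redundancy $\beta\ln n+O(1)$ and with $\alpha(g)=O(1/\ln g)$. Let $\lambda_n/n^{\beta/k}\to\infty$. If $\operatorname{Vol}\Theta<\infty$, then for every estimator, every $C>0$, and every $0<p<1$,
$$\lim_{N\to\infty}\frac1{\ln N}\sum_{n\le N}\frac{\operatorname{Vol}A_n(C/\lambda_n,p)}n=0. \tag{8}$$
For arbitrary $\Theta$, almost every $\theta$ satisfies
$$\limsup_{n\to\infty}P_\theta\{\lambda_n\|\hat\theta_n-\theta\|>C\}=1. \tag{9}$$

Hence redundancy $(k/2)\ln n+O(1)$ and mixing suffice to rule out an error of order $o(n^{-1/2})$ in probability, at almost every parameter.

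Finally, we record what repetition alone gives for a general redundancy sequence. Part a) is the consequence of Fano's inequality mentioned in the Introduction, and is included only for comparison.

*Proposition 1:* Let the redundancy $r_n$ be nondecreasing and unbounded, and let $\ln\lambda_n\ge\zeta r_n/k$ for some $\zeta>1$. Then $\operatorname{Vol}A_n(C/\lambda_n,p)\to0$ for every estimator and every $C>0$ in each of the following cases:

a) $p>1/\zeta$;

b) $p>0$, the sources are stationary, $\alpha(g)\to0$, and $r_{2n}/r_n\to1$.

## III. Examples

For Bernoulli sources, or Markov sources of a fixed order, [10, Theorem 2] already gives the rate $n^{-1/2}$ without an iterated logarithm. The present results are of use when the Shtarkov sum is too large or unknown.

Consider first independent observations with density $f(x-\theta)$, where $\theta\in[0,1]$, $f(x)\propto|x|^{a-1}e^{-|x|}$, and $0<a<1$. The likelihood is unbounded whenever an observation falls in $[0,1]$, so the Shtarkov integral is infinite. On the other hand, the divergence between two members at distance $h$ is at most
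$$h+\int f(x)\ln(1+h/|x|)\,dx=O(h^a).$$
A uniform mixture over a grid of spacing $n^{-1/a}$ therefore has redundancy $a^{-1}\ln n+O(1)$. Theorem 3 now gives the limit $n^{-1/a}$, which is the rate known from the theory of singular densities [14].

Our other examples use the following sources, which we call *word sources*. They behave like erasure channels, the familiar extremal case for Fano's inequality. A word is a binary string enclosed in the symbols $\langle$ and $\rangle$. Let words numbered $j=1,2,\dots$ be given, with lengths $\ell_j$ and probabilities $a_j$, where $\sum a_j\le1$ and $\sum\ell_ja_j<\infty$. At each time $s\in\mathbb Z$, independently, word $j$ is launched with probability $a_j$, and nothing is launched with probability $1-\sum a_j$. A word launched at $s$ is active at times $s,\dots,s+\ell_j-1$.

The source displays the current letter of the active word with the largest number, with ties resolved in favor of the latest launch. It displays a blank if no word is active. An independent fair bit is attached to every letter, so the alphabet has ten letters.

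A word source is stationary. Once its opening symbol is displayed, a word can be interrupted only by another opening symbol. Hence every displayed string of the form $\langle\text{bits}\rangle$ is one of the given words. Furthermore,
$$\alpha(g)\le\sum_{j:\ \ell_j>g}\ell_ja_j. \tag{10}$$
Indeed, deleting all launches up to time $s$ makes the output after time $s+g$ independent of $x^s$. The probability that this deletion changes that output is at most the right-hand side of (10).

We now show that the rate $(n\ln\ln n)^{-\beta/k}$ can be attained infinitely often at *every* point of $\Theta=[0,1)^k$. Interleave the binary digits of the coordinates of $\theta$. Let
$$n_1=16,\qquad n_{j+1}=2^{n_j},\qquad L_j=\ln\ln n_j,\qquad b_j=\lfloor\beta\log_2(n_jL_j)\rfloor .$$
Word $j$ encloses the first $b_j$ digits of $\theta$, and $a_j=1/n_j$. By (10), $\alpha(g)$ decays exponentially.

Take $Q_n=\int P_\theta^n\,d\theta$. Conditioning on the launches and using convexity gives $D(P_\theta^n\|Q_n)\le(\ln2)Eb_J$. Here $J$ is the largest number of a word active during $[1,n]$, with $b_J=0$ if there is none. Suppose that $\sqrt{n_j}\le n<\sqrt{n_{j+1}}$ with $j$ large, and put $s=n/n_j$. Words beyond the $j$th contribute $o(1)$, and word $j$ is absent with probability at least $e^{-2s}$. Thus,
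$$D(P_\theta^n\|Q_n)\le\big[b_j-e^{-2s}(b_j-b_{j-1})\big]\ln2+o(1).$$
There are three cases.

- If $s\ge L_j/4$, then $b_j\ln2\le\beta\ln(4n)$.
- If $1/8\le s<L_j/4$, the subtracted term has order at least $\sqrt{\ln n_j}$, which exceeds $\beta\ln(8L_j)$. The bound is then at most $\beta\ln(n_j/8)\le\beta\ln n$.
- If $s<1/8$, the bound is at most $(b_j/4+b_{j-1})\ln2+o(1)\le(\beta/2)\ln n_j\le\beta\ln n$.

So the redundancy is $\beta\ln(4n)+o(1)$. Yet at $n=tn_j$, with $t$ a fixed positive integer, word $j$ is displayed intact with probability tending to $1-e^{-t}$. It locates $\theta$ within $O((n\ln\ln n)^{-\beta/k})$. In particular, the averaging in (8) cannot be omitted.

Lastly, we show that some condition on the memory is indispensable, using the classical failure of strong converses for nonergodic mixtures (cf. [15]). Fix $\zeta>1$. With probability $1/\zeta$, use the preceding source with $\zeta\beta$ in place of $\beta$. Otherwise, use the source that displays only blanks. This class is stationary, and by convexity it has redundancy $\beta\ln(4n)+o(1)$. Nevertheless, for every $p<1/\zeta$ and $C>0$, we have $A_n(Cn^{-\zeta\beta/k},p)=\Theta$ for infinitely many $n$. The threshold $1/\zeta$ in Proposition 1a) is therefore optimal under the hypotheses of [10] alone.

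## Appendix

We begin with two elementary lemmas.

*Lemma 1:* Let $q(\theta|x^N)\ge0$ be bounded and jointly measurable, with $\int_\Theta q(\theta|x^N)\,d\theta\le1$ for every $x^N$. If (1) holds at length $N$, then
$$\int_\Theta\exp\{E_\theta\ln q(\theta|x^N)\}\,d\theta\le e^{r_N}. \tag{A.1}$$

*Proof:* Jensen's inequality gives
$$E_\theta\ln q(\theta|x^N)-D(P_\theta^N\|Q_N)\le\ln\int q(\theta|\cdot)\,dQ_N .$$
Exponentiate and integrate over $\theta$. ∎

*Lemma 2:* Let $P_\theta$ be stationary. Let $y_1,\dots,y_m$ be the values of $\hat\theta_n$ on $m$ blocks of length $n$, separated by gaps of length $g$. If $P_\theta(\hat\theta_n\in H)\ge w>0$, then
$$P_\theta\{y_i\notin H\text{ for all }i\}\le(1-w)^m+\alpha(g)/w. \tag{A.2}$$

*Proof:* The probability $f_i$ that the first $i$ values all miss $H$ satisfies $f_1\le1-w$ and $f_i\le(1-w)f_{i-1}+\alpha(g)$. Iterate. ∎

*Proof of (7):* Clearly $G(x)=0$ for $x<1$. Distant unit atoms give $G(x)\ge\lfloor x\rfloor$. Since $\int\nu(B(z,1))\,dz\le V_kx$, we also have $G(x)\le x$. Hence $\lfloor x\rfloor\le G(x)\le2\lfloor x\rfloor$. Substituting $\lfloor x\rfloor=\sum_{j\ge1}1\{x\ge j\}$ for $G$ in (5) yields $K_0(p)$, which proves (7).

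If $k=1$ and $d>2$, each coset of $d\mathbb Z$ meets the set in (4) in at most $\lfloor x\rfloor$ points. The length of that set is thus at most $d\lfloor x\rfloor$, and so $G(x)=\lfloor x\rfloor$. If $1\le x<2$, any two unit balls of $\nu$-mass at least one intersect, so the set in (4) has diameter at most 2. By the isodiametric inequality [16], such a set has volume at most $V_k$. These two observations give the stated cases of equality. ∎

Below we write
$$L=\ln\ln n,\qquad\omega(u)=1-\exp(-u^{-1/\beta}),\qquad u_*=\omega^{-1}(p),$$
with $\omega(0)=1$. The function $\omega$ is decreasing, and $K(p)=\int_0^{u_*}G(\omega(u)/p)\,du$.

*Proof of Theorem 1:* Fix $0<\eta<p/4$ and put $\rho=1+2\eta$. All error terms below are uniform in $\theta$, $\delta_n$, and the estimator. For each $n$ we may therefore rescale the parameter so that $\delta_n=1$. Choose a Borel set $A\subseteq A_n(1,p)$ of volume $\min\{\operatorname{Vol}A_n(1,p),\,n^{\beta+1}\}$. Since the claimed bound is $o(n^{\beta+1})$, it suffices to prove it for $A$.

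*Step 1: Clusters.* Let $W_\theta$ be the law of $\hat\theta_n$ under $P_\theta$, and let $F_\theta(z)=W_\theta(B(z,1+\eta))$. This function belongs to $L^2(\mathbb R^k)$. Define $\sigma>0$ by $(2\sigma)^2=V_k\eta^{k+2}$, and for $\theta\in A$ let
$$\mathcal C(\theta)\triangleq\{\theta'\in A:\ \|F_{\theta'}-F_\theta\|_2\le2\sigma\}.$$
The relation $\theta'\in\mathcal C(\theta)$ is symmetric. It is jointly measurable by Fubini's theorem, as are the other sets defined below.

Let $\theta'\in\mathcal C(\theta)$. On the ball $B(\theta',\eta)$ we have $F_{\theta'}\ge p$. By the choice of $\sigma$, some $z$ in this ball has $F_\theta(z)\ge p-\eta$. Consequently,
$$W_\theta(B(\theta',\rho))\ge p-\eta\qquad\text{for all }\theta'\in\mathcal C(\theta). \tag{A.3}$$
Integration over $\theta'$ gives $\operatorname{Vol}\mathcal C(\theta)\le c_1\triangleq V_k\rho^k/(p-\eta)$.

Next define
$$H_\theta\triangleq B(\theta,1)\cup\{y:\ \operatorname{Vol}[\mathcal C(\theta)\cap B(y,\rho)]\ge\eta^2\},\qquad w(\theta)\triangleq W_\theta(H_\theta)\ge p.$$
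We need two properties of these sets. First, a point of $H_\theta$ confines $\theta$ to a set of bounded volume. Indeed, let $S(y)=\{\theta\in A:\ y\in H_\theta\}$. By Markov's inequality and symmetry,
$$\begin{aligned}\operatorname{Vol}S(y)&\le V_k+\eta^{-2}\int_A\operatorname{Vol}[\mathcal C(\theta)\cap B(y,\rho)]\,d\theta\\&=V_k+\eta^{-2}\int_{A\cap B(y,\rho)}\operatorname{Vol}\mathcal C(\theta')\,d\theta'\ \le\ c_2,\end{aligned}\tag{A.4}$$
where $c_2=V_k+\eta^{-2}V_k\rho^kc_1$.

Second, $w(\theta)$ controls the volume of the cluster. We have
$$\int_{\mathcal C(\theta)}W_\theta(B(\theta',\rho)\setminus H_\theta)\,d\theta'=\int_{H_\theta^c}\operatorname{Vol}[\mathcal C(\theta)\cap B(y,\rho)]\,W_\theta(dy)\le\eta^2 .$$
Together with (A.3), this shows that $W_\theta(B(\theta',\rho)\cap H_\theta)\ge p-2\eta$ for all $\theta'\in\mathcal C(\theta)$ outside a set of volume at most $\eta$. Apply (4), rescaled to radius $\rho$, to the measure $W_\theta(\cdot\cap H_\theta)/(p-2\eta)$. We obtain
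$$\operatorname{Vol}\mathcal C(\theta)\le h(w(\theta)),\qquad h(w)\triangleq V_k\rho^kG\Big(\frac w{p-2\eta}\Big)+\eta. \tag{A.5}$$

*Step 2: Identifying the cluster.* Fix $0<u\le u_*$, and let $A(u)=\{\theta\in A:\ w(\theta)\ge\omega(u)\}$. We claim that
$$\Phi(u)\triangleq\int_{A(u)}\frac{d\theta}{h(w(\theta))}\le(1+o(1))\,\Lambda u,\qquad\Lambda\triangleq\frac{e^c(1+\eta)^{2\beta}(nL)^\beta}{1-2\eta}. \tag{A.6}$$

Take $m=\lceil(1+\eta)u^{1/\beta}L\rceil$, $g=\lceil\eta n\rceil$, and $N=m(n+g)$. Form $y_1,\dots,y_m$ from $x^N$ as in Lemma 2, and set
$$\hat F(z)=\frac1m\sum_i1\{y_i\in B(z,1+\eta)\},$$
$$T=\{\theta'\in A:\ \|F_{\theta'}-\hat F\|_2\le\sigma\},\qquad U=\bigcup_iS(y_i).$$
For $\theta\in A(u)$, Lemma 2 with $H=H_\theta$ gives
$$P_\theta(\theta\notin U)\le(\ln n)^{-1-\eta}+\alpha(g)/p=o(1/\ln n). \tag{A.7}$$

To estimate $P_\theta(\theta\notin T)$, let $\chi_z$ be the indicator of $B(z,1+\eta)$. Then
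$$E_\theta\|\hat F-F_\theta\|_2^2=\frac1{m^2}\sum_{i,j}\int\operatorname{Cov}(\chi_z(y_i),\chi_z(y_j))\,dz .$$
Each integral with $i=j$ is at most $V_k(1+\eta)^k$. For $i\ne j$, fix $z\in[0,3)^k$ and let $\phi=\sum_{v\in\mathbb Z^k}\varepsilon_v\chi_{z+3v}$, with independent random signs $\varepsilon_v$. The balls involved are disjoint, so $|\phi|\le1$.

Ibragimov's inequality [17] states that two variables bounded by one, measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, have covariance at most $4\alpha$ in absolute value. Apply it to $\phi(y_i)$ and $\phi(y_j)$, and average over the signs. This gives
$$\sum_v\operatorname{Cov}(\chi_{z+3v}(y_i),\chi_{z+3v}(y_j))\le4\alpha(g).$$
So each integral with $i\ne j$ is at most $4\cdot3^k\alpha(g)$. By Markov's inequality,
$$P_\theta(\theta\notin T)=O(1/m+\alpha(g))=O(1/L). \tag{A.8}$$

Now let
$$q(\theta|x^N)=(1-2\eta)\frac{1_T(\theta)}{\max\{\operatorname{Vol}T,\eta\}}+\eta\frac{1_U(\theta)}{mc_2}+\eta\frac{1_A(\theta)}{n^{\beta+1}} .$$
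By (A.4), its integral is at most one. If $\theta\in T$, then $T\subseteq\mathcal C(\theta)$, so (A.5) bounds the first denominator by $h(w(\theta))$. If $\theta\notin T$, we use the second term when $\theta\in U$ and the third term otherwise. Since $h\ge\eta$, for large $n$ and $\theta\in A$ this gives
$$-\ln q(\theta|x^N)\le\ln\frac{h(w(\theta))}{1-2\eta}+1\{\theta\notin T\}\ln\frac{mc_2}{\eta^2}+1\{\theta\notin U\}\ln\frac{n^{\beta+1}}{\eta^2}.$$
For $\theta\in A(u)$, the last two terms have expectation $o(1)$, by (A.8) and (A.7). Lemma 1 therefore yields $\Phi(u)\le(1+o(1))e^{r_N}/(1-2\eta)$. Since $N\sim(1+\eta)^2u^{1/\beta}nL$, this is (A.6).

*Step 3: Summation.* Fix an integer $M$, and put $u_i=iu_*/M$ and $h_i=h(\omega(u_i))$ for $0\le i\le M$. The numbers $h_i$ are nonincreasing, and $A(u_M)=A$. On $A(u_1)$ we have $h(w(\theta))\le h_0$, and on $A(u_i)\setminus A(u_{i-1})$ we have $h(w(\theta))\le h_{i-1}$. With the convention $\Phi(u_0)=0$, summation by parts and (A.6) give
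$$\begin{aligned}\operatorname{Vol}A&\le\sum_{i=1}^Mh_{i-1}[\Phi(u_i)-\Phi(u_{i-1})]\\&=\sum_{i=1}^{M-1}(h_{i-1}-h_i)\Phi(u_i)+h_{M-1}\Phi(u_M)\\&\le(1+o(1))\,\Lambda\,\frac{u_*}M\sum_{i=1}^Mh_{i-1}.\end{aligned}$$
Divide by $(nL)^\beta$, let $n\to\infty$, and then let $M\to\infty$. The Riemann sum tends to $\int_0^{u_*}h(\omega(u))\,du$. Finally let $\eta\to0$. The monotone function $G$ has countably many discontinuities, so bounded convergence shows that this integral tends to $V_kK(p)$. This proves (6). ∎

*Proof of Theorem 2:* For $i\ge i_0$, let $P_i$ be the word source with a single word, which encloses the binary expansion of $i$. Its length and launch probability are
$$\ell_i=\lfloor\log_2i\rfloor+3,\qquad a_i=(e^c/i)^{1/\beta}\ln\ln i .$$
Here $i_0\ge16$ is so large that $a_i\le1/2$ for all $i\ge i_0$. Let $P_0$ display only blanks. By (10), the mixing coefficient of this family decays exponentially. Each $P_\theta$ will be a member of the family.

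*Step 1: The redundancy.* Fix $0<\eta<1/4$, let $I=\lceil(1+\eta)^\beta e^cn^\beta\rceil$, and take
$$Q_n=\eta P_0^n+\frac{1-2\eta}I\sum_{i_0\le i\le I}P_i^n+\sum_{i>I}\frac{\eta I}{i^2}P_i^n .$$
The mass of $Q_n$ is at most one. For large $n$ and $i\le I$, including $i=0$, we have $D(P_i^n\|Q_n)\le\ln[I/(1-2\eta)]$.

Now let $i=sI$ with $s>1$. Let $f_i=(1-a_i)^{n+\ell_i-1}$ be the probability that $x^n$ displays only blanks. The ratio $P_i^n/Q_n$ is at most $1/\eta$ on that event, and at most $i^2/(\eta I)$ elsewhere. Hence
$$\begin{aligned}D(P_i^n\|Q_n)&\le\ln\frac1\eta+(1-f_i)\ln\frac{i^2}I\\&=\ln\frac I\eta-f_i\ln I+2(1-f_i)\ln s.\end{aligned}\tag{A.9}$$
Uniformly in $s>1$, we have $\ln\ln i\le(1+o(1))Ls^{o(1)}$ and $n+\ell_i\le(1+o(1))ns^{o(1)}$. Therefore,
$$(n+\ell_i)a_i\le(1+o(1))\frac L{1+\eta}\,s^{-1/(2\beta)} .$$
It follows that $(1-f_i)\ln s=O(L)$ and that $f_i\ge(\ln n)^{-1/(1+\eta)-o(1)}$. Thus $f_i\ln I$ exceeds a positive power of $\ln n$, and (A.9) gives
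$$\sup_{i>I}D(P_i^n\|Q_n)-\ln I\to-\infty. \tag{A.10}$$
Letting $\eta$ tend to zero sufficiently slowly, we obtain redundancy $\beta\ln n+c+o(1)$.

*Step 2: Reading the index.* Write $i=ue^c(nL)^\beta$, with $u$ in a compact subset of $(0,\infty)$. Uniformly in such $u$, we have $na_i\to u^{-1/\beta}$ and $\ell_i=O(\ln n)$. The word is therefore displayed intact with probability at least
$$[1-(1-a_i)^{n-\ell_i}](1-a_i)^{\ell_i}=\omega(u)-o(1). \tag{A.11}$$

*Step 3: The parametrization.* The supremum in (4) may be restricted to finitely supported measures. To see this, note that the set in (4) is bounded. Discard all mass at distance greater than one from it, move the remaining mass by at most $\tau$ onto a finite grid, and shrink space by the factor $1+\tau$. The new set in (4) has at least $(1+\tau)^{-k}$ times the original volume.

We proceed in stages $j=2,3,\dots$. At stage $j$, put $u_l=lu_*/j$ and $m_l=(1-1/j)\omega(u_l)/p$. For $2\le l\le j$, choose a finitely supported measure $\nu_l$ of mass $m_l$ such that
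$$D_l\triangleq\{z:\ \nu_l(B(z,1))\ge1\}$$
has volume at least $V_k[G(m_l)-1/j]$. Then choose a large $n=n_j\in\mathcal N$, exceeding the sample sizes of the earlier stages. To every integer $i$ with
$$u_{l-1}<\frac i{e^c(nL)^\beta}\le u_l,\qquad2\le l\le j,$$
assign a set $z_i+\delta_nD_l$, and put $P_\theta=P_i$ on it. The translations $z_i$ are chosen so that all these sets, over all stages, are disjoint. At all remaining points put $P_\theta=P_0$.

Such a placement is always possible in $\mathbb R^k$. For the unit cube, reserve disjoint subcubes for the stages in advance. Stage $j$ needs $O((nL)^\beta)$ cubes of side $O(\delta_n)$, with constants depending on $j$. If $\delta_n^k(nL)^\beta\to0$, these fit into the reserved subcube when $n_j$ is large.

At sample size $n_j$, if an index $i$ of stage $j$ is displayed, the estimator outputs $z_i+\delta_nY$. The variable $Y$ is generated from the $n$ attached fair bits, with law within $o(1)$ of $\nu_l/m_l$ in total variation. In all other cases the estimator is arbitrary. By (A.11), on $z_i+\delta_nD_l$ the probability of an error at most $\delta_n$ is at least
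$$\frac{\omega(u_l)}{m_l}-o(1)=\frac p{1-1/j}-o(1),$$
which exceeds $p$ for large $n_j$. For $n_j$ sufficiently large, we thus have
$$\frac{\operatorname{Vol}A_n(\delta_n,p)}{V_k\delta_n^k(nL)^\beta}\ge e^c\,\frac{u_*}j\sum_{l=2}^j\Big[G(m_l)-\frac1j\Big]-\frac1j .$$
The right-hand side tends to $e^cK(p)$ by bounded convergence. Together with Theorem 1, this proves part a).

*Step 4: The mixing condition.* For part b), modify $P_i$, $i\ge i_0$, as follows. Let $T_i=\lceil i^{2/\beta}\rceil$. At each time, independently of everything else, start a silence with probability $1/(T_i\ln i)$. A silence replaces $T_i$ consecutive displayed symbols by blanks. The argument for (10) now has the additional term $1\{T_i>g\}/\ln i$, so $\alpha(g)=O(1/\ln g)$. For the indices in Step 2, a silence meets $[1,n]$ with probability $o(1)$. The lower bound of Step 3 therefore remains valid.

In $Q_n$, change the weights to $\eta I^{-2/3}$ for $i_0\le i<I^{2/3}$, and to $(1-3\eta)/I$ for $I^{2/3}\le i\le I$. In the first range, the divergence is at most $\frac23\ln I+\ln(1/\eta)$. In the second range, $T_i/n\to\infty$ uniformly, so a silence covers $[1,n]$ with probability at least $(1-o(1))/\ln I$. The probability $f_i$ of a blank block is at least as large, and hence
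$$D(P_i^n\|Q_n)\le(1-f_i)\ln\frac I{1-3\eta}+f_i\ln\frac1\eta\le\ln\frac I{1-3\eta}-1+o(1).$$
For $i>I$, silences only increase $f_i$, so (A.10) still holds.

The modified class thus has redundancy $\beta\ln n+(c-1)+o(1)$, while the limit superior in (6) is at least $e^cK(p)$. Starting from $c+1$ in place of $c$, we see that (6) fails by a factor of at least $e$. ∎

*Proof of Theorem 3:* Put $\delta_n=C/\lambda_n$. Choose $n_j\in[2^{j-1},2^j)$ to maximize $\operatorname{Vol}A_n(\delta_n,p)$, and call the corresponding set $A^j$. For (8), it suffices to show that the Cesàro means of $\operatorname{Vol}A^j$ tend to zero. By dyadic decomposition, this follows from
$$\frac1J\sum_{J<j\le2J}\operatorname{Vol}A^j\to0. \tag{A.12}$$
Let
$$g=\lfloor2^J/J\rfloor,\qquad\xi=\max\Big\{\frac1J,\ \sup_{l>J}V_k\delta_{n_l}^k2^{\beta l}\Big\}.$$
Then $\alpha(g)=O(1/J)$ and $\xi\to0$.

Fix $J<j\le2J$ and let $N=2^{j+1}$. For each $J<l\le j$, the string $x^N$ contains $j-l+1$ blocks of length $n_l$ with gaps $g$, because $(j-l+1)2^l+Jg\le N$. Let $U_l$ be the union of the balls of radius $\delta_{n_l}$ around the estimates from these blocks. Also put $U_0=\Theta$. For large $J$ and all these $l$, including $l=0$,
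$$\operatorname{Vol}U_l\le\xi\,2^{-\beta j}\,2^{(\beta+1)(j-l)}.$$
Lemma 1 therefore applies to
$$q(\theta|x^N)=\frac{2^{\beta j}}{2\xi}\sum_l2^{-(\beta+2)(j-l)}1_{U_l}(\theta).$$
Writing $d_j(\theta)=E_\theta[\,j-\max\{l:\ \theta\in U_l\}]$, we obtain, uniformly in $j$,
$$\int_\Theta2^{-(\beta+2)d_j(\theta)}\,d\theta\le2\xi\,2^{-\beta j}e^{r_N}=O(\xi). \tag{A.13}$$

For a fixed $\theta$, let $j_1<\dots<j_R$ be the indices in $(J,2J]$ with $\theta\in A^j$, and put $j_0=0$. When $j=j_a$, the variable in the definition of $d_j$ is at most
$$\sum_{b=1}^a(j_b-j_{b-1})1\{\theta\notin U_{j_b}\}.$$
Since $j_a-j_b\ge a-b$, Lemma 2 gives
$$\sum_{a=1}^Rd_{j_a}(\theta)\le\sum_{b=1}^R(j_b-j_{b-1})\sum_{a=b}^R\Big[(1-p)^{a-b+1}+\frac{\alpha(g)}p\Big]\le c_3J,$$
where $c_3$ does not depend on $\theta$ or $J$.

Fix $\epsilon>0$. If $R=R(\theta)\ge\epsilon J$, then at least $\epsilon J/2$ indices $j$ have $d_j(\theta)\le2c_3/\epsilon$. Summing (A.13) over $j$, we find that
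$$\operatorname{Vol}\{\theta:\ R(\theta)\ge\epsilon J\}\le\frac2\epsilon\,2^{2(\beta+2)c_3/\epsilon}\,O(\xi)\to0 .$$
The left-hand side of (A.12) equals $J^{-1}\int_\Theta R(\theta)\,d\theta$, and is thus at most $\epsilon\operatorname{Vol}\Theta+o(1)$. This proves (8).

By (8), $\liminf_n\operatorname{Vol}A_n(\delta_n,p)=0$. Fatou's lemma then shows that almost no $\theta$ belongs to $A_n(\delta_n,p)$ for all large $n$. Applying this to $p=1/2,1/3,\dots$ and to countably many bounded pieces of $\Theta$ gives (9). ∎

*Proof of Proposition 1:* Let $\delta=C/\lambda_n$. Take $m$ blocks with gaps $g=n$, so that $N=(2m-1)n$. Let $U$ be the union of the balls $B(y_i,\delta)$, whose volume is at most $v=mV_k\delta^k$. For $\theta\in A_n(\delta,p)$, Lemma 2 gives
$$P_\theta(\theta\in U)\ge\pi\triangleq1-(1-p)^m-\alpha(n)/p .$$
When $m=1$, we may instead take $\pi=p$, for any class.

If $A\subseteq A_n(\delta,p)$ has finite volume $a>v$, then Lemma 1 with $q=1_U/(2v)+1_A/(2a)$ gives $\frac12(a/v)^\pi\le e^{r_N}$. Hence, whenever $\pi>0$,
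$$\operatorname{Vol}A_n(\delta,p)\le mV_kC^k\exp\Big\{\frac{r_N+\ln2}\pi-\zeta r_n\Big\}.$$
For a), take $m=1$. For b), fix $m$ with $\zeta[1-(1-p)^m]>1$, and use $r_N=(1+o(1))r_n$. ∎
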